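\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lang}{\mathcal{L}_{\textsc{hdmas}}}
\newcommand{\langnf}{\mathcal{L}_{\textsc{hdmas}}^{\mathsf{NF}}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle\,}
\newcommand{\ext}[2]{[\![#1]\!]^{#2}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\fineq}{\equiv_{\mathsf{fin}}}
\newcommand{\nf}{\mathsf{nf}}
\newcommand{\out}{\mathit{out}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A Short Proof of the Normal Form Theorem for Finite Homogeneous
Dynamic Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Normal Form Theorem for Finite HDMAS}
\institute{}
\maketitle

\begin{abstract}
De Masellis and Goranko introduced a variant $\lang$ of Alternating-time
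Temporal Logic for homogeneous dynamic multi-agent systems (HDMAS). Its
formulae may quantify, in positive positions, over the numbers of controllable
and uncontrollable agents. Their main theorem turns every formula, effectively
and with linear growth, into a normal form that is equivalent to it on finite
models.

We give a short, self-contained proof of that theorem, for the same
transformation. On a finite model, each quantifier amounts to giving its
variable either the value $0$ or any sufficiently large value. One large value
serves finitely many subformulae at once, so the quantifier can be copied to all
of them in a single step. No case analysis of quantifier prefixes against
temporal operators is needed. The same observation reduces the correctness of
model checking on finite HDMAS to the usual fixpoint characterisations for
finite games.
\end{abstract}

\section{Introduction}

\textbf{The framework.}
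In a homogeneous dynamic multi-agent system (HDMAS), as defined by De Masellis
and Goranko~\cite{DG20}, the next state is determined by how many agents choose
each action. Their logic $\lang$ has formulae $\coop{C,N}\chi$, which say that
$C$ controllable agents can enforce the temporal objective $\chi$ against $N$
uncontrollable ones. The two numbers can be replaced by variables $y_1$ and
$y_2$, and a variable can be quantified when its free occurrences are positive.

One quantifier may govern many nested strategic operators, which stands in the
way of computing sets of states subformula by subformula. In a \emph{normal
form}, every quantifier governs a single operator. The main theorem
of~\cite{DG20}, Theorem~2 there,\footnote{Numbered references to~\cite{DG20}
follow the revised arXiv version.} says that every formula has a computable
normal form of linear length, equivalent to it on finite models.

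The original proof pushes quantifier prefixes through a formula one connective
at a time. It runs a structural induction inside an induction on the nesting
depth of strategic operators. The strategic step has eight groups of cases,
which split further by quantifier and temporal operator. Some are settled by a
maximum of witnesses, others by counting positional strategies and extending a
counter-strategy. Representative cases are written out and the others are left
to analogy.

We replace that analysis by one chain. Let $q$ be $\exists y_1$ or
$\forall y_2$, with variable $y$, and let $\approx_y$ mean agreement, on each
finite model, for all large values of $y$. If $q\psi$ is a formula and $\psi$ is
already in normal form, then
\[
  q\psi \;\approx_y\; \psi \;\approx_y\; \psi^q ,
\]
where $\psi^q$ has a copy of $q$ at each operator with $y$ as a free argument.
Both steps come from the fact that a monotone sequence of subsets of a finite
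set is eventually constant. The two ends do not depend on $y$, so they are
equivalent on finite models. Thus we never have to exchange a quantifier with
a connective or with a choice of strategy.

\medskip
\textbf{Structure and content of the paper.}
Section~\ref{sec:framework} recalls the models. Section~\ref{sec:logic} recalls
the logic and proves the normal form theorem (Theorem~\ref{thm:main}) from the
definitions alone. It also checks that our transformation returns the same
formula as the procedure of~\cite{DG20}. Section~\ref{sec:mc} applies the same
idea to model checking, and Section~\ref{sec:concl} comments on the hypotheses.

\medskip
\textbf{Related work.}
The closest work is~\cite{DG20}, summarised in~\cite{DG21}; we know of no other
proof of the theorem. The transformation, the monotonicity property
(Lemma~\ref{lem:mono}) and the elimination of $\forall y_1$ and $\exists y_2$
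(Lemma~\ref{lem:quant}(1)) come from there, and are proved again below. That
paper also names the stabilisation of truth values for large numbers of agents
as the idea common to its cases. What we add is the use of $\approx_y$ as the
induction invariant, over formulae already in normal form
(Lemma~\ref{lem:copy}), which makes those cases unnecessary. Similar ideas occur
in other settings.

-- Giving extreme values to monotone parameters is a familiar device in
parametric temporal logic~\cite{AELP01} and for lower/upper bound timed
automata~\cite{HRSV02}.

-- A branching-time logic with numerical parameters, interpreted on finite
structures, is studied in~\cite{ET99}.

-- Moving quantifiers inwards, innermost first, is the classical miniscoping
method of first-order logic.

-- The strategic operators and their fixpoint characterisations originate in
Alternating-time Temporal Logic (ATL)~\cite{AHK02}.

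\section{Preliminaries and modelling framework}
\label{sec:framework}

Fix actions $\mathit{act}_1,\dots,\mathit{act}_n$ with counters
$x_1,\dots,x_n$. There is also an idle action, which is always available and is
not counted by any $x_i$.

\begin{definition}
An \textbf{HDMAS} $\M$ has a set $S$ of states. Each state $s$ has a set $d(s)$
of available actions and a set $\lambda(s)$ of true atomic propositions. Each
pair of states has a \textbf{guard} $\delta(s,s')$, a quantifier-free Presburger
formula in the counters $x_i$ of the actions in $d(s)$.

A \textbf{move} at $s$ is a vector $a\in\nat^n$ with $a_i=0$ whenever
$\mathit{act}_i\notin d(s)$. Every move $a$ at $s$ must satisfy $\delta(s,s')$
for exactly one $s'$, denoted $\Delta(s,a)$. The model is \textbf{finite} if $S$
is finite.
\end{definition}

Let $A_s(k)$ be the set of moves at $s$ whose entries sum to \emph{at most} $k$.
These are the abstract joint actions of $k$ agents in~\cite{DG20}, with the
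number of idle agents, $k-\sum_i a_i$, left implicit.

\begin{definition}
Let $C,N\in\nat$. A \textbf{$C$-strategy} is a map $\rho$ with
$\rho(s)\in A_s(C)$ for all $s\in S$. Its \textbf{outcome set} $\out(s,\rho,N)$
consists of the plays $s_0s_1\ldots$ such that $s_0=s$ and, for every $i$,
$s_{i+1}=\Delta(s_i,\rho(s_i)+b_i)$ for some $b_i\in A_{s_i}(N)$.
\end{definition}

Since $A_s(k)$ grows with $k$, we have:
\begin{description}
\item[(M)] If $C\le C'$ and $N'\le N$, then every $C$-strategy $\rho$ is a
$C'$-strategy, and $\out(s,\rho,N')\subseteq\out(s,\rho,N)$.
\end{description}

\section{The logic and its normal form theorem}
\label{sec:logic}

\subsection{Formal syntax and semantics}

A \textbf{term} is a natural number, a parameter $z_1,z_2,\ldots$, or one of the
two variables $y_1,y_2$. A \textbf{quantifier} is one of $\exists y_1$,
$\forall y_1$, $\exists y_2$, $\forall y_2$. An occurrence in a formula is
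\textbf{positive} if it lies under an even number of negations, and
\textbf{negative} otherwise.

\begin{definition}
The \textbf{formulae} $\varphi$ and \textbf{objectives} $\chi$ of $\lang$ are
given by
\begin{align*}
\varphi &::= \top \mid p \mid \neg\varphi \mid (\varphi\land\varphi) \mid
  (\varphi\lor\varphi) \mid \coop{t_1,t_2}\chi \mid q\varphi ,\\
\chi &::= \X\varphi \mid \G\varphi \mid \varphi\U\varphi .
\end{align*}
Here $p$ is an atomic proposition, $t_1\ne y_2$ and $t_2\ne y_1$ are terms, and
$q$ is a quantifier whose variable has only positive free occurrences in
$\varphi$.
\end{definition}

In $\coop{t_1,t_2}\chi$ we call the occurrences $t_1,t_2$ the
\textbf{arguments}, and the one or two formulae from which $\chi$ is built the
\textbf{operands}. The \textbf{binder} of a bound argument is the innermost
enclosing quantifier on its variable. An \textbf{assignment} $\theta$ maps terms
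to $\nat$ and fixes the numbers.

\begin{definition}
The \textbf{extension} $\ext{\varphi}{\theta}\subseteq S$ of $\varphi$ in $\M$ is
defined as follows.
\begin{enumerate}
\item $\ext{\top}{\theta}=S$ and $\ext{p}{\theta}=\{s\mid p\in\lambda(s)\}$. The
connectives $\neg,\land,\lor$ are interpreted by complement, intersection and
union.
\item $s\in\ext{\coop{t_1,t_2}\chi}{\theta}$ iff for some
$\theta(t_1)$-strategy $\rho$ all plays in $\out(s,\rho,\theta(t_2))$ satisfy
$\chi$. A play $s_0s_1\ldots$ satisfies $\X\varphi$ if
$s_1\in\ext{\varphi}{\theta}$; it satisfies $\G\varphi$ if
$s_i\in\ext{\varphi}{\theta}$ for all $i$; and it satisfies $\psi\U\varphi$ if
there is $i$ with $s_i\in\ext{\varphi}{\theta}$ and $s_j\in\ext{\psi}{\theta}$
for all $j<i$.
\item $\ext{\exists y\,\varphi}{\theta}
=\bigcup_{m\in\nat}\ext{\varphi}{\theta[y:=m]}$ and
$\ext{\forall y\,\varphi}{\theta}
=\bigcap_{m\in\nat}\ext{\varphi}{\theta[y:=m]}$.
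\end{enumerate}
We write $\varphi\equiv\psi$ if the two extensions agree for all models and
assignments, and $\varphi\fineq\psi$ if they agree for all finite models and all
assignments.
\end{definition}

As in first-order logic, an extension does not depend on the value of a variable
that is not free. Also,
$\ext{\varphi[0/y]}{\theta}=\ext{\varphi}{\theta[y:=0]}$, where $[0/y]$ replaces
the free occurrences of $y$ by $0$.

\subsection{Normal form and monotonicity properties}

Call $\exists y_1$ and $\forall y_2$ \textbf{limit quantifiers}, and
$\forall y_1$ and $\exists y_2$ \textbf{zero quantifiers}.

\begin{definition}
The set $\langnf$ of formulae in \textbf{normal form} is generated from $\top$
and the atomic propositions by the Boolean connectives and by forming
\textbf{blocks} $P\coop{t_1,t_2}\chi$. In a block, the operands are in normal
form, $P$ is a possibly empty string of distinct limit quantifiers, and each
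variable of $P$ is one of $t_1,t_2$ and is not free in $\chi$.
\end{definition}

This is the explicit grammar for normal forms in~\cite[Section~3.2]{DG20}. In
such a formula each quantifier binds one argument of its own block and nothing
else, so the conditions (NF1)--(NF3) listed there hold. Evaluating $P$ changes
the assignment only at variables on which the operands do not depend. Hence
blocks are \emph{local}:
\begin{description}
\item[(L)] If two blocks differ only in their operands, and corresponding
operands have equal extensions under $\theta$, then the blocks have equal
extensions under $\theta$.
\end{description}

\begin{lemma}\label{lem:mono}
Let $\theta'$ arise from $\theta$ by raising the value of $y=y_1$, or by
lowering the value of $y=y_2$. If all free occurrences of $y$ in $\varphi$ are
positive, then $\ext{\varphi}{\theta}\subseteq\ext{\varphi}{\theta'}$. If all
are negative, then $\ext{\varphi}{\theta}\supseteq\ext{\varphi}{\theta'}$.
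\end{lemma}

\begin{proof}
We prove both claims together by induction on $\varphi$. If $y$ is not free in
$\varphi$, the extensions are equal. Negation exchanges the two claims.
Conjunction, disjunction and quantifiers on the other variable preserve
inclusions.

Let $\varphi=\coop{t_1,t_2}\chi$, and note that a play satisfying $\chi$ still
does so when the extensions of the operands grow. In the positive case, passing
from $\theta$ to $\theta'$ can only enlarge these extensions, raise the value of
$t_1$ and lower that of $t_2$. By (M), a witnessing strategy remains one. In the
negative case, $y$ is neither $t_1$ nor $t_2$, since these occurrences are
positive. Passing from $\theta'$ to $\theta$ thus keeps both numbers and can
only enlarge the extensions of the operands, so again a witnessing strategy
remains one. \qed
\end{proof}

\begin{definition}
We write $\varphi\approx_y\psi$ if for every finite model and every assignment
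$\theta$ there is $m_0$ such that
$\ext{\varphi}{\theta[y:=m]}=\ext{\psi}{\theta[y:=m]}$ for all $m\ge m_0$.
\end{definition}

Finitely many thresholds $m_0$ can be replaced by their maximum. So $\approx_y$
is an equivalence relation that is preserved by the Boolean connectives and, by
(L), by forming blocks.

\begin{lemma}\label{lem:quant}
Let $q\varphi$ be a formula, and let $y$ be the variable of $q$.
\begin{enumerate}
\item If $q$ is a zero quantifier, then $q\varphi\equiv\varphi[0/y]$.
\item If $q$ is a limit quantifier, then $q\varphi\approx_y\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono}, the sets $E_m=\ext{\varphi}{\theta[y:=m]}$ form an
increasing chain if $y=y_1$ and a decreasing chain if $y=y_2$. A zero quantifier
takes the intersection of an increasing chain or the union of a decreasing one,
which is $E_0$. A limit quantifier takes the union of an increasing chain or the
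intersection of a decreasing one. If $S$ is finite, this is $E_m$ for all large
$m$, so
$\ext{q\varphi}{\theta[y:=m]}=\ext{q\varphi}{\theta}=E_m$ for those $m$. \qed
\end{proof}

\subsection{Transformation to normal forms}

Let $\psi\in\langnf$ and let $q$ be a limit quantifier with variable $y$. Define
$\psi^q$ by writing $q$ in front of every block $P\coop{t_1,t_2}\chi$ of $\psi$,
at any depth, that has $y$ as a free argument. The last condition means that
$y\in\{t_1,t_2\}$ and $y$ does not occur in the full prefix $P$.

\begin{lemma}\label{lem:copy}
The formula $\psi^q$ is in normal form, its free variables are those of $\psi$
other than $y$, and $\psi^q\approx_y\psi$. Consequently, if $q\psi$ is a
formula, then $q\psi\fineq\psi^q$.
\end{lemma}

\begin{proof}
We prove the first sentence by induction on the normal form $\psi$. The atomic
and Boolean cases are immediate. For a block $\psi=P\coop{t_1,t_2}\chi$, put
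$\beta=P\coop{t_1,t_2}\chi^q$, where $\chi^q$ results from transforming the
operands. By the inductive hypothesis, $\beta$ is a block and the free variables
of $\chi^q$ are those of $\chi$ other than $y$. By the inductive hypothesis and
(L), $\beta\approx_y\psi$.

If $y$ is not a free argument of this block, then $\psi^q=\beta$ and we are
done. Otherwise $\psi^q=q\beta$. That argument is the only free occurrence of
$y$ in $\beta$, so $q\beta$ is a block with the required free variables.
Lemma~\ref{lem:quant}(2) gives $q\beta\approx_y\beta\approx_y\psi$.

Finally, if $q\psi$ is a formula, then Lemma~\ref{lem:quant}(2) gives
$q\psi\approx_y\psi\approx_y\psi^q$. As $y$ is free in neither $q\psi$ nor
$\psi^q$, it follows that $q\psi\fineq\psi^q$. \qed
\end{proof}

\begin{definition}\label{def:nf}
The formula $\nf(\varphi)$ is obtained from $\varphi\in\lang$ in three steps.
\begin{enumerate}
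\item In front of each strategic operator, write copies of the binders of its
bound arguments, the outer binder first.
\item Delete the original quantifiers.
\item Delete each copy of a zero quantifier, and replace by $0$ the argument for
which the copy was made.
\end{enumerate}
\end{definition}

Free arguments stay free, because the scope of a copy lies within the scope of
its original. Bound arguments stay bound or become $0$, and negations are
untouched. So $\varphi$ and $\nf(\varphi)$ have \emph{the same free occurrences
of variables, with the same polarities}.

\begin{example}
The map $\nf$ sends the first formula below to the second:
\begin{align*}
&\forall y_2\exists y_1\coop{y_1,y_2}\G\bigl(
 \forall y_2\coop{y_1,y_2}\X p \;\lor\; \forall y_1\coop{y_1,y_2}\X r\bigr),\\
&\forall y_2\exists y_1\coop{y_1,y_2}\G\bigl(
 \exists y_1\forall y_2\coop{y_1,y_2}\X p \;\lor\;
 \forall y_2\coop{0,y_2}\X r\bigr).
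\end{align*}
\end{example}

In the length $|\varphi|$ we count a quantifier, with its variable, as one
symbol.

\begin{theorem}[De Masellis and Goranko]\label{thm:main}
For every $\varphi\in\lang$, possibly with free variables and parameters:
\begin{enumerate}
\item $\nf(\varphi)\in\langnf$;
\item $\nf(\varphi)\fineq\varphi$;
\item $\nf(\varphi)$ is computable from $\varphi$, and
$|\nf(\varphi)|\le 3|\varphi|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Definition~\ref{def:nf} is an algorithm that adds at most two quantifiers per
strategic operator, which gives claim~3.

We prove claims 1 and 2 by induction on $\varphi$. The map $\nf$ fixes atomic
formulae and commutes with the Boolean connectives. On $\coop{t_1,t_2}\chi$ it
just transforms the operands. These cases follow at once from the inductive
hypothesis.

Let $\varphi=q\varphi'$, where $q$ has variable $y$, and put
$\psi=\nf(\varphi')$. Since $\nf$ preserves free occurrences and their
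polarities, $q\psi$ is a formula. By the inductive hypothesis, $\psi\in\langnf$
and $\varphi\fineq q\psi$. The arguments bound by $q$ are the free occurrences
of $y$ in $\varphi'$, hence in $\psi$, and $q$ lies outside all other binders.
So Definition~\ref{def:nf} gives
\[
\nf(\varphi)=
\begin{cases}
\psi[0/y] & \text{if $q$ is a zero quantifier,}\\
\psi^q    & \text{if $q$ is a limit quantifier.}
\end{cases}
\]
In the first case, replacing free arguments by $0$ preserves normal form, and
Lemma~\ref{lem:quant}(1) gives the equivalence. In the second case,
Lemma~\ref{lem:copy} gives both claims. \qed
\end{proof}

\begin{remark}
It matters that $\psi$ is normalised before $q$ is treated, since $\approx_y$ is
not preserved by arbitrary quantification. Suppose that a move at $s$ leads to a
$p$-state exactly when $x_1>x_2$. Then $\alpha=\coop{y_1,y_2}\X p$ holds at $s$
iff $\theta(y_1)>\theta(y_2)$. We have
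$\alpha\approx_{y_1}\exists y_1\alpha$, yet at $s$ the formula
$\forall y_2\alpha$ is always false and $\forall y_2\exists y_1\alpha$ is true.
Property (L) is what excludes this in Lemma~\ref{lem:copy}.
\end{remark}

The proof of the theorem is complete. In~\cite{DG20} it is stated for a
recursive procedure \textsc{nf} with two subroutines, \textsc{push} and
\textsc{pqe}. The following syntactic check shows that we have proved that very
statement.

\begin{proposition}
For every $\varphi\in\lang$, the procedure of~\cite{DG20} returns
$\nf(\varphi)$.
\end{proposition}

\begin{proof}
Let $\Q\psi$ be a formula, where $\Q$ consists of one quantifier, or of two on
different variables. The subroutine $\textsc{push}(\Q,\psi)$ descends through
$\psi$ carrying a prefix, initially $\Q$. At a negation it dualises the prefix.
At a quantifier, it moves that quantifier from the formula to the end of the
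prefix, dropping any earlier one on the same variable. At a strategic operator
it writes down the carried quantifiers whose variables are arguments, and goes
on into the operands with the whole prefix.

Thus the carried prefix always lists the innermost enclosing quantifiers of
$\Q\psi$ on the two variables, outer one first, each dualised once per
intervening negation. Between an argument and its binder the number of
negations is even. So $\textsc{push}(\Q,\psi)$ performs steps 1 and 2 of
Definition~\ref{def:nf} on $\Q\psi$. The subroutine \textsc{pqe} deletes the
zero quantifiers from the resulting prefixes and substitutes $0$ for what they
bind, which is step~3.

The procedure \textsc{nf} fixes atomic formulae, commutes with all constructors
other than quantifiers, and sets
$\textsc{nf}(\Q\varphi)=\textsc{pqe}(\textsc{push}(\Q,\textsc{nf}(\varphi)))$.
By induction, this is $\nf(\Q\,\nf(\varphi))$. The inner $\nf$ leaves the free
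arguments of $\varphi$ free and sets those with a zero binder to $0$. It gives
the others copies of their binders, in the original order and inside $\Q$.
Hence $\nf(\Q\,\nf(\varphi))=\nf(\Q\varphi)$. \qed
\end{proof}

This description also shows that $\textsc{push}(\Q,\varphi)$ and $\Q\varphi$
have the same image under $\nf$. They are therefore equivalent on finite models,
which is Theorem~1 of~\cite{DG20}.

\section{Model checking}
\label{sec:mc}

Lemma~\ref{lem:quant} also justifies the algorithm of~\cite{DG20} for normal
forms. Fix a finite HDMAS, an assignment $\theta$, and the initial part
$P\coop{t_1,t_2}$ of a block. For $Z\subseteq S$, let $\pre(Z)$ be the set of
states $s$ for which the Presburger formula
\[
P\ \exists a\in A_s(t_1)\ \forall b\in A_s(t_2)\
\bigvee_{s'\in Z}\delta(s,s')(a+b)
\]
is true under $\theta$. We write $\nu$ and $\mu$ for greatest and least
fixpoints.

\begin{theorem}
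On a finite HDMAS, if the formulae on the left are blocks, then
\begin{align*}
\ext{P\coop{t_1,t_2}\X\varphi}{\theta}
  &= \pre(\ext{\varphi}{\theta}),\\
\ext{P\coop{t_1,t_2}\G\varphi}{\theta}
  &= \nu Z.\ \ext{\varphi}{\theta}\cap\pre(Z),\\
\ext{P\coop{t_1,t_2}\psi\U\varphi}{\theta}
  &= \mu Z.\ \ext{\varphi}{\theta}\cup(\ext{\psi}{\theta}\cap\pre(Z)).
\end{align*}
\end{theorem}

\begin{proof}
We use induction on the length of $P$. If $P$ is empty, we have a finite
two-player concurrent game with move sets $A_s(\theta(t_1))$ and
$A_s(\theta(t_2))$, and $\pre$ is the first player's controllable predecessor
operator. The three equations are then the standard descriptions of that
player's winning regions, for which positional strategies
suffice~\cite{AHK02}.

Let $P=qP'$, where $q$ has variable $y$. For each $Z\subseteq S$ add a fresh
proposition $p_Z$ true exactly on $Z$, so that
$\pre(Z)=\ext{P\coop{t_1,t_2}\X p_Z}{\theta}$. Apply Lemma~\ref{lem:quant}(2) to
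these finitely many formulae and to the given block. For large $m$, replacing
$(P,\theta)$ by $(P',\theta[y:=m])$ changes neither $\pre$ nor the extension of
the block. It does not change the extensions of the operands, in which $y$ is
not free. The inductive hypothesis now applies. \qed
\end{proof}

Presburger arithmetic is decidable, so $\pre$ is computable, and each fixpoint
is reached within $|S|$ iterations. Together with Theorem~\ref{thm:main}, this
computes the extension of any formula of $\lang$ in any finite HDMAS.

\section{Concluding remarks}
\label{sec:concl}

The proof of Theorem~\ref{thm:main} uses finiteness only in
Lemma~\ref{lem:quant}(2), and that hypothesis is needed. Take states
$s_0,s_1,\ldots$ and a sink, with $p$ true only at the sink. Let $s_i$ lead to
the sink if $x_1>i$, and to $s_{i+1}$ otherwise. Then
$\exists y_1\coop{0,0}\G\coop{y_1,0}\X p$ is false at $s_0$, while its normal
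form $\coop{0,0}\G\exists y_1\coop{y_1,0}\X p$ is true there.

Strategies and plays are examined only in Lemma~\ref{lem:mono}, through (M) and
the monotonicity of objectives in their operands. The proof of
Theorem~\ref{thm:main} therefore applies unchanged, on finite state spaces, to
transition functions that are not Presburger definable, to strategies with
memory, and to any further temporal operators that are monotone in their
finitely many operands.

\end{document}
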